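\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[The critical moment of the random horizon]{SARSA with linear function approximation: The critical moment of the random horizon is $5/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On a finite random horizon Markov decision problem (MDP), SARSA with linear function approximation is known to converge when the behaviour policy is $\eps$-soft and its Lipschitz constant $C$, in Euclidean norm, is below an unspecified threshold $C_0$. We determine how this threshold depends on the horizon $T$. With the other parameters fixed, its worst-case order is $1/\sup_\pi\E_\pi[T^{5/4}]$, whatever the number of states. Hence the convergence theorem extends to countable MDPs with a bounded moment of order $5/4$, and it extends no further. We construct an MDP with $\Pr(T>x)\asymp x^{-5/4}$ on which softmax SARSA almost surely fails to converge, at every temperature. If only a moment of order $p\in(1,5/4)$ is bounded, the worst-case asymptotic distance from the fixed point is of exact order $C^{4(p-1)/(5-4p)}$.
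\end{abstract}

\maketitle

\section{Introduction}
Many reinforcement learning tasks consist of episodes of random length, such as a game played until someone wins, or a queue controlled until it empties. An on-policy algorithm such as SARSA chooses its actions from its current value estimates. The estimates therefore influence the data from which they are learned. A long episode amplifies this feedback, since a small change in the policy acts many times before the episode ends.

With linear function approximation, the feedback can prevent convergence. Gordon \cite{gordon96,gordon01} showed that $\eps$-greedy SARSA may oscillate within a bounded region. For softmax policies, de Farias \& Van Roy \cite{dFVR} proved that a fixed point exists. Perkins \& Precup \cite{PP} and Melo et al.\ \cite{melo} then proved convergence for discounted Markov decision problems (MDPs), provided the policy depends on the weights with a small Lipschitz constant. Zou et al.\ \cite{zou} gave an explicit sufficient condition and a rate, on general state spaces, assuming uniform ergodicity. Zhang et al.\ \cite{zhang} allowed any Lipschitz constant and showed, for small rewards, that projected SARSA approaches a small region. In the other direction, Asadi \& Littman \cite{AL} observed instability of softmax SARSA in a small MDP. Recently Satpathy \cite{satpathy} proved that a related learning rule with state aggregation can cycle almost surely at low temperature.

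The random horizon case was treated by Palmborg \cite{palmborg}. For a finite MDP in which all policies are proper, \cite[Thm~4.1]{palmborg} gives a $C_0>0$ such that SARSA, updated once per episode, converges for every $\eps$-soft behaviour policy with Lipschitz constant below $C_0$. The proof uses the second moment of the horizon $T$, and its constants grow with the number of states. This leaves open which property of the horizon controls $C_0$, and how heavy the tail of $T$ may be before no $C_0$ exists.

We answer both questions with matching upper and lower bounds. When policies are compared in Euclidean norm, as in \cite{palmborg}, the deciding quantity is the moment of $T$ of order $5/4$. In the $\ell^q$ norm the order is $3/2-1/(2q)$. The lower bounds are examples with two actions, two features, a softmax policy and a unique fixed point. The upper bounds rest on a dimension-free estimate for the expected visit counts $\eta_\pi$ of $\eps$-soft policies, which in the Euclidean case reads
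\[
\norm{\eta_{\pi_1}-\eta_{\pi_2}}_1\le \frac{8\sqrt{|\cA|}}{\eps}\,\sup_{\pi}\E_{\pi}[T^{5/4}]\;\norm{\pi_1-\pi_2}_2 .
\]
It replaces \cite[Lemma~4.9]{palmborg}. Related sensitivity results are the Lyapunov criteria of Rhee \& Glynn \cite{RG} for random horizon expectations, and the entrywise bounds of O'Cinneide \cite{ocinneide} and Thiede et al.\ \cite{TVW} for stationary distributions.

Sections \ref{sec:MDP} and \ref{sec:SARSA} describe the problem and the algorithm. Section \ref{sec:conv} states and proves the results, and Section \ref{sec:disc} discusses their scope.

\section{Markov decision problem}\label{sec:MDP}
The set $\cS$ of non-terminal states is finite or countably infinite, and the action set $\cA$ is finite. An episode starts from $S_0\sim\lambda$, where $\lambda$ is a distribution on $\cS$. Action $a$ in state $s$ leads to state $s'$ with probability $P(s'\mid s,a)$ and earns the reward $r(s,a,s')$, whose mean is written $r(s,a)$. The horizon $T\ge1$ is the first time at which the state is terminal.

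Policies are stationary and may be stochastic. For $\eps>0$, let $\Delta_\eps$ be the convex set of $\eps$-soft policies, i.e.\ those with $\pi(a\mid s)\ge\eps$ for all $(s,a)$. We assume that it is non-empty, so $|\cA|\le1/\eps$. Define
\[
\eta_\pi(s,a)=\E_\pi\bigg[\sum_{u=0}^{T-1}\ind\{S_u=s,A_u=a\}\bigg],\qquad
M_p=\sup_{\pi\in\Delta_\eps}\E_\pi[T^p],
\]
and $\eta_\pi(s)=\sum_a\eta_\pi(s,a)$. The moments $M_p$ refer to the initial distribution $\lambda$ only.

Functions on $\cS\times\cA$, including policies, are measured in the $\ell^q$ norms $\norm{\cdot}_q$. The Euclidean norm on $\R^d$ is written $\norm{\cdot}$. Throughout, we fix $q\in(1,\infty]$, let $q'\in[1,\infty)$ be its conjugate exponent, and put
\[
p_q=\frac32-\frac1{2q}=1+\frac1{2q'} .
\]
The setting of \cite{palmborg} is $q=2$, for which $p_q=5/4$. The norm used in \cite{zou,zhang} is $q=\infty$.

\section{SARSA with linear function approximation}\label{sec:SARSA}
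Action-values are approximated by $\phi(s,a)^\top\theta$, with $\theta\in\R^d$. For an episode $X$, write $\phi_u=\phi(S_u,A_u)$ and $r_u=r(S_u,A_u,S_{u+1})$ for $u<T$, and $\phi_T=0$. We study the algorithm of \cite{palmborg},
\begin{equation}\label{eq:alg}
\theta_{t+1}=\theta_t+\alpha_{t+1}H(\theta_t,X_{t+1}),\qquad
H(\theta,X)=\sum_{u=0}^{T-1}\phi_u\big(r_u+\phi_{u+1}^\top\theta-\phi_u^\top\theta\big).
\end{equation}
Given the history $\cF_t$ of the first $t$ episodes, $X_{t+1}$ is generated by the behaviour policy $\pi_{\theta_t}$. When $M_1<\infty$, the mean update is $h(\theta)=A_{\pi_\theta}\theta+b_{\pi_\theta}$, where
\[
A_\pi=\E_\pi\bigg[\sum_{u<T}\phi_u(\phi_{u+1}-\phi_u)^\top\bigg],\qquad
b_\pi=\E_\pi\bigg[\sum_{u<T}\phi_ur_u\bigg].
\]
A zero of $h$ is called a fixed point. Our examples use the $\eps$-softmax policy with inverse temperature $\beta$,
\begin{equation}\label{eq:softmax}
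\pi_\theta(a\mid s)=\eps+(1-|\cA|\eps)\frac{\exp(\beta\phi(s,a)^\top\theta)}{\sum_{a'}\exp(\beta\phi(s,a')^\top\theta)} .
\end{equation}

\section{Convergence and non-convergence of the algorithm}\label{sec:conv}

\subsection{Preliminaries}
We use four assumptions.

\begin{assumption}\label{A:bounded}
$|r(s,a,s')|\le1$, $\norm{\phi(s,a)}\le1$, and the vectors $\phi(s,a)$ span $\R^d$.
\end{assumption}

\begin{assumption}\label{A:reach}
Under $\eps$-soft policies, each state in $\cS$ is visited with positive probability.
\end{assumption}

\begin{assumption}\label{A:step}
The step sizes are deterministic and positive, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{assumption}

\begin{assumption}\label{A:policy}
$\pi_\theta\in\Delta_\eps$ and $\norm{\pi_\theta-\pi_{\theta'}}_q\le C\norm{\theta-\theta'}$ for all $\theta,\theta'$.
\end{assumption}

For $1<p\le p_q$ with $M_p<\infty$, define
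\[
\mu=\inf_{\pi\in\Delta_\eps}\ \inf_{\norm\theta=1}(-\theta^\top A_\pi\theta),\qquad
\zeta=\frac{p-1}{p_q-1},\qquad
\Lambda_p=\frac{17\sqrt{|\cA|}}{\eps\mu}\Big(1+\frac{M_1}{\mu}\Big)M_p .
\]
Lemma \ref{lem:negdef} shows that $\mu>0$.

\subsection{Main theorems}

\begin{thm}\label{thm:upper}
Let Assumptions \ref{A:bounded}--\ref{A:policy} hold, and let $1<p\le p_q$. Suppose that $M_{\bar p}<\infty$ and $\sum_t\alpha_t^{\bar p}<\infty$ for some $\bar p\in[p,2]$. Then a fixed point $\theta^*$ exists, and the following holds for every $\theta_0$.
\begin{enumerate}[(i)]
\item If $p=p_q$ and $C<C_0:=1/\Lambda_{p_q}$, then $\theta_t\to\theta^*$ almost surely.
\item If $p<p_q$, then for any $C\ge0$, almost surely,
\[
\limsup_{t\to\infty}\norm{\theta_t-\theta^*}\le\Lambda_p^{1/(1-\zeta)}\,C^{(p-1)/(p_q-p)} .
\]
\end{enumerate}
\end{thm}

For $\alpha_t=1/t$ one can take $\bar p=p$. For a finite MDP in which all policies are proper one can take $\bar p=2$, so part (i) contains \cite[Thm~4.1]{palmborg}. The next theorem shows that both parts are sharp, already among finite MDPs.

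\begin{thm}\label{thm:finite}
Fix $\eps\in(0,1/2)$ and $1<p<p_q$. There are constants $c,K>0$, depending only on $\eps$, $p$ and $q$, such that for every $C\in(0,1]$ there is a finite MDP with $|\cA|=d=2$ and the following properties.
\begin{enumerate}[(i)]
\item All policies are proper, Assumptions \ref{A:bounded} and \ref{A:reach} hold, and
\[
\mu\ge1/2,\qquad M_1\le M_p\le K,\qquad M_{p_q}\le K/C .
\]
\item The policy \eqref{eq:softmax} with $\beta=C/2$ satisfies Assumption \ref{A:policy}, and the fixed point $\theta^*$ is unique.
\item For every $\theta_0$ and all step sizes satisfying Assumption \ref{A:step}, almost surely $(\theta_t)$ has no limit and
\[
\limsup_{t\to\infty}\norm{\theta_t-\theta^*}\ge c\,C^{(p-1)/(p_q-p)} .
\]
\end{enumerate}
\end{thm}

To read off the threshold, consider all MDPs with two actions, $\mu\ge1/2$, $M_1\le K$ and $M_{p_q}\le M$, where $M\ge K$. By Theorem \ref{thm:upper}, a small constant times $1/M$ is a valid threshold for the whole class. By Theorem \ref{thm:finite}, convergence can fail at $C=K/M$. The best threshold is thus of exact order $1/M$.

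When $M_{p_q}$ is infinite there may be no threshold at all, even if the moment diverges only logarithmically.

\begin{thm}\label{thm:infinite}
There are a constant $K$ and a countable MDP with $|\cA|=d=2$, satisfying Assumptions \ref{A:bounded} and \ref{A:reach}, in which the law of $T$ does not depend on the policy and
\[
K^{-1}x^{-p_q}\le\Pr(T>x)\le Kx^{-p_q}\qquad(x\ge1),
\]
such that the following holds for every $\eps\in[0,1/2)$ and every $\beta>0$. The policy \eqref{eq:softmax} has Lipschitz constant at most $K\beta$ in $\norm\cdot_q$, and the fixed point is unique. For every $\theta_0$ and all step sizes satisfying Assumption \ref{A:step}, almost surely $(\theta_t)$ has no limit.
\end{thm}

\begin{rem}
Heavy-tailed noise does not by itself explain Theorem \ref{thm:infinite}. For $\eps>0$ and $\alpha_t=1/t$, Theorem \ref{thm:upper}(ii) applies to this MDP with any $p\in(1,p_q)$. It shows that the iterates are bounded for every $\beta$ and converge for $\beta=0$.
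\end{rem}

\noindent\textbf{Proof overview:}
The following heuristic explains the exponent $5/4$. A random walk of $n$ steps visits about $n^{1/2}$ states. Adding a bias $b$ in each of them moves the policy by $bn^{1/4}$ in Euclidean norm, and moves the law of the endpoint by $bn^{1/2}$. If the endpoint decides the sign of the next $n$ rewards, the expected return changes by $bn^{3/2}$. This is $n^{5/4}$ times the change in the policy.

Section \ref{sec:prelim} proves that no MDP is more sensitive than this, and Section \ref{sec:proofupper} deduces Theorem \ref{thm:upper}. Section \ref{sec:family} uses such walks to build a mean update whose only zero is repelling. Section \ref{sec:prooflower} chooses the parameters that give Theorems \ref{thm:finite} and \ref{thm:infinite}.

\subsection{Theorem from Robbins \& Siegmund}
Besides textbook martingale theory \cite{williams}, we need one result.

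\begin{thm}[\cite{RS}]\label{thm:RS}
Let $V_t,a_t,b_t,c_t$ be non-negative and $\cF_t$-measurable, with $\sum_t(a_t+b_t)<\infty$ and $\E[V_{t+1}\mid\cF_t]\le(1+a_t)V_t+b_t-c_t$. Then, almost surely, $V_t$ has a finite limit and $\sum_tc_t<\infty$.
\end{thm}

\subsection{Preliminary results}\label{sec:prelim}
For finite MDPs, negative definiteness of $A_\pi$ is classical \cite{BT}. We need a uniform version, which follows from the Dirichlet form of temporal difference learning, cf.\ \cite{ollivier}.

\begin{lem}\label{lem:negdef}
If Assumptions \ref{A:bounded} and \ref{A:reach} hold and $M_1<\infty$, then $\mu>0$.
\end{lem}

\begin{proof}
Let $z_u=\phi_u^\top\theta$. Since $z_T=0$, for every $k<T$,
\[
2\sum_{u<T}z_u(z_u-z_{u+1})=z_0^2+\sum_{u<T}(z_{u+1}-z_u)^2\ge\frac{z_k^2}{k+1},
\]
by the Cauchy--Schwarz inequality. Choose pairs $(s_j,a_j)$, $j=1,\dots,d$, with linearly independent features. Each is reached by a fixed path, of length $k_j$ say, whose probability is at least some $c_j>0$ under all $\pi\in\Delta_\eps$. Taking expectations,
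\[
-\theta^\top A_\pi\theta\ge\max_j\frac{c_j(\phi(s_j,a_j)^\top\theta)^2}{2(k_j+1)} .
\]
The right-hand side has a positive minimum on the unit sphere.
\end{proof}

The next lemma is the main estimate. Fix $\pi\in\Delta_\eps$ and a function $f:\cS\times\cA\to[-1,1]$. Let $V(s)$ and $Q(s,a)$ be the state-values and action-values of $\pi$ for the reward $f$, and put
\[
g(s,a)=\eta_\pi(s)\big(Q(s,a)-V(s)\big).
\]
Step 1 of the proof is a first-return argument of the kind used in \cite{TVW}. Step 3 is a weighted form of the law of total variance used in \cite{AMK}.

\begin{lem}\label{lem:gradient}
Suppose that $\sup_{s,a}\sum_{s'\in\cS}P(s'\mid s,a)<1$. Then
\[
\norm g_{q'}\le6\sqrt{|\cA|}\,\eps^{-1}\E_\pi[T^{p_q}].
\]
\end{lem}

\begin{proof}
Write $p=p_q$, $\eta=\eta_\pi$ and $M=\E_\pi[T^p]$. Let $\tau(s)$ and $\tau(s,a)$ be the expected horizons when starting from $s$ and from $(s,a)$. By hypothesis these are bounded functions. They are at least $1$, and
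\[
|V(s)|\le\tau(s),\qquad |Q(s,a)|\le\tau(s,a)\le\tau(s)/\eps .
\]

\emph{Step 1: a bound for each state.} Start from $(s,a)$. Let $\chi_a$ be the probability of never returning to $s$. Let $R_a$ and $\ell_a$ be the expected reward and the expected number of steps until the first return or termination. Let $\chi$ and $\ell$ be the averages of $\chi_a$ and $\ell_a$ under $\pi(\cdot\mid s)$. The strong Markov property gives
\[
\tau(s)=\frac\ell\chi,\qquad Q(s,a)=R_a+(1-\chi_a)V(s),\qquad\eta(s)=\frac{\Pr_\pi(s\text{ is visited})}{\chi}.
\]
Now $|R_a|\le\ell_a\le\ell/\eps$ and $\chi_a\le\chi/\eps$, so $|Q(s,a)-V(s)|\le2\chi\tau(s)/\eps$. Also $M\ge\Pr_\pi(s\text{ is visited})\,\tau(s)^p$, by the strong Markov property and Jensen's inequality. Hence
\begin{equation}\label{eq:step1}
|g(s,a)|\le\frac{2M}{\eps}\,\tau(s)^{1-p}.
\end{equation}

\emph{Step 2: a weighted visit count.} Let $Y_u=\E_\pi[T\mid S_0,A_0,\dots,S_u]$ and $Y^*=\sup_uY_u$. On $\{u<T\}$ we have $Y_u=u+\tau(S_u)$. The inequalities of H\"older and Doob give
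\begin{equation}\label{eq:step2}
\sum_s\eta(s)\tau(s)^{p-1}\le\E_\pi\big[T(Y^*)^{p-1}\big]\le\Big(\frac p{p-1}\Big)^{p-1}M\le2M,
\end{equation}
where the last inequality uses $p\le3/2$.

\emph{Step 3: a weighted variance.} Define vectors in $\R^2$ by $y(s)=(V(s),\tau(s))$ and $y(s,a)=(Q(s,a),\tau(s,a))$, with $y=0$ at terminal states. Then
\[
y(s)=\sum_a\pi(a\mid s)y(s,a),\qquad\sum_{s'}P(s'\mid s,a)y(s')=y(s,a)-(f(s,a),1).
\]
The function $F(y)=\norm y^p$ is convex, and for $y\ne0$ its Hessian is at least $p(p-1)\norm y^{p-2}I$. On the segment from $y(s)$ to $y(s,a)$ we have $1\le\norm y\le\sqrt2\,\tau(s)/\eps$. Put $v(s)=\sum_a\pi(a\mid s)(Q(s,a)-V(s))^2$. Taylor's formula gives
\[
\sum_a\pi(a\mid s)F(y(s,a))\ge F(y(s))+\frac{p(p-1)}2\Big(\frac{\sqrt2\,\tau(s)}{\eps}\Big)^{p-2}v(s).
\]
By Jensen's inequality and the tangent inequality for $F$,
\[
\sum_{s'}P(s'\mid s,a)F(y(s'))\ge F(y(s,a))-\sqrt2\,p\,\big(\sqrt2\,\tau(s,a)\big)^{p-1}.
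\]
Average the last inequality over $a$, using concavity of $x\mapsto x^{p-1}$, to obtain
\[
\E_\pi[F(y(S_1))\mid S_0=s]-F(y(s))\ge p\,2^{p/2}\Big(\frac{p-1}4\,\eps^{2-p}\tau(s)^{p-2}v(s)-\tau(s)^{p-1}\Big).
\]
Multiply by $\eta(s)$ and sum over $s$. All sums converge absolutely, and the left-hand side becomes $-\sum_s\lambda(s)F(y(s))\le0$. By \eqref{eq:step2}, therefore, $\sum_s\eta(s)\tau(s)^{p-2}v(s)\le8\eps^{p-2}M/(p-1)$. Since $\pi(a\mid s)\ge\eps$ and $p-1=1/(2q')$,
\begin{equation}\label{eq:step3}
\sum_{s,a}\eta(s)\tau(s)^{p-2}(Q(s,a)-V(s))^2\le\frac{16q'M}{\eps^2}.
\end{equation}

\emph{Step 4: combining the bounds.} Our choice of $p$ gives
\[
(1-p)(q'-1)=p-\frac32=\frac{p-2}2+\frac{p-1}2 .
\]
Bound $|g|^{q'-1}$ by \eqref{eq:step1}, and then apply the Cauchy--Schwarz inequality with \eqref{eq:step2} and \eqref{eq:step3}:
\begin{align*}
\sum_{s,a}|g(s,a)|^{q'}
&\le\Big(\frac{2M}\eps\Big)^{q'-1}\sum_{s,a}\eta(s)\,|Q(s,a)-V(s)|\,\tau(s)^{(p-2)/2}\,\tau(s)^{(p-1)/2}\\
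&\le\Big(\frac{2M}\eps\Big)^{q'-1}\Big(\frac{16q'M}{\eps^2}\Big)^{1/2}(2|\cA|M)^{1/2}
=\Big(\frac{2M}\eps\Big)^{q'}(8q'|\cA|)^{1/2}.
\end{align*}
The claim follows from $8q'|\cA|\le(8|\cA|)^{q'}$ and $2\sqrt8\le6$.
\end{proof}

We now remove the hypothesis on the transition probabilities.

\begin{lem}\label{lem:eta}
Let $1<p\le p_q$ and $M_p<\infty$. For all $\pi_1,\pi_2\in\Delta_\eps$,
\[
\norm{\eta_{\pi_1}-\eta_{\pi_2}}_1\le8\sqrt{|\cA|}\,\eps^{-1}M_p\,\norm{\pi_1-\pi_2}_q^{\zeta}.
\]
\end{lem}

\begin{proof}
Let $D=\norm{\pi_1-\pi_2}_q$. The left-hand side is at most $2M_1$, so we may assume $0<D<1$. Put $n=D^{-1/(p_q-1)}>1$. Let $G$ be geometric on $\{1,2,\dots\}$ with mean $n$, independent of the episode. Stopping at $T\wedge G$ defines a new MDP, with visit counts $\tilde\eta_\pi\le\eta_\pi$, to which Lemma \ref{lem:gradient} applies. For every $\pi\in\Delta_\eps$,
\begin{align*}
\norm{\eta_\pi-\tilde\eta_\pi}_1&=\E_\pi[T-T\wedge G]\le\E_\pi[T\min(1,T/n)]\le M_p\,n^{1-p},\\
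\E_\pi[(T\wedge G)^{p_q}]&\le\E_\pi[T^p]\E[G^{p_q-p}]\le M_p\,n^{p_q-p}.
\end{align*}
Fix $f$ with $|f|\le1$, and let $\pi$ move along the segment from $\pi_2$ to $\pi_1$. In the new MDP, the transition operator on bounded functions has norm at most $1-1/n$, so its Neumann series can be differentiated term by term. This gives the policy gradient formula \cite{SMSM}: the derivative of $\sum_{s,a}\tilde\eta_\pi(s,a)f(s,a)$ along the segment is
\[
\sum_{s,a}\big(\pi_1(a\mid s)-\pi_2(a\mid s)\big)g(s,a),
\]
with $g$ computed for $\pi$ in the new MDP. By H\"older's inequality and Lemma \ref{lem:gradient}, its absolute value is at most $6\sqrt{|\cA|}\,\eps^{-1}M_pn^{p_q-p}D$. Integrating, and taking the supremum over $f$, bounds $\norm{\tilde\eta_{\pi_1}-\tilde\eta_{\pi_2}}_1$ by the same quantity. Hence
\[
\norm{\eta_{\pi_1}-\eta_{\pi_2}}_1\le2M_pn^{1-p}+6\sqrt{|\cA|}\,\eps^{-1}M_pn^{p_q-p}D .
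\]
Finally, $n^{1-p}=n^{p_q-p}D=D^\zeta$.
\end{proof}

\begin{lem}\label{lem:Ab}
Let Assumptions \ref{A:bounded} and \ref{A:reach} hold, let $1<p\le p_q$, and let $M_p<\infty$. If $\norm\theta\le M_1/\mu$ and $\pi_1,\pi_2\in\Delta_\eps$, then
\[
\norm{(A_{\pi_1}\theta+b_{\pi_1})-(A_{\pi_2}\theta+b_{\pi_2})}\le\mu\Lambda_p\norm{\pi_1-\pi_2}_q^\zeta .
\]
\end{lem}

\begin{proof}
We have $A_\pi\theta+b_\pi=\sum_{s,a}\eta_\pi(s,a)\phi(s,a)\delta_\pi(s,a)$, where
\[
\delta_\pi(s,a)=r(s,a)+\sum_{s'\in\cS,\,a'}P(s'\mid s,a)\pi(a'\mid s')\phi(s',a')^\top\theta-\phi(s,a)^\top\theta .
\]
With $D$ as above, $|\delta_\pi|\le1+2\norm\theta$ and $|\delta_{\pi_1}-\delta_{\pi_2}|\le|\cA|\min(1,D)\norm\theta\le\eps^{-1}D^\zeta\norm\theta$. By Lemma \ref{lem:eta}, the norm to be bounded is at most
\[
(1+2\norm\theta)\norm{\eta_{\pi_1}-\eta_{\pi_2}}_1+M_1\eps^{-1}D^\zeta\norm\theta\le17\sqrt{|\cA|}\,\eps^{-1}M_p(1+\norm\theta)D^\zeta .\qedhere
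\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:proofupper}

\subsubsection{Fixed point and stability}
This part follows the scheme of \cite{dFVR,melo,palmborg}. Let $\theta_\pi=-A_\pi^{-1}b_\pi$. Since $\norm{A_\pi^{-1}}\le1/\mu$ and $\norm{b_\pi}\le M_1$, we have $\norm{\theta_\pi}\le M_1/\mu$. Lemma \ref{lem:Ab}, applied at $\theta=\theta_{\pi_2}$, gives
\[
\norm{\theta_{\pi_1}-\theta_{\pi_2}}\le\mu^{-1}\norm{A_{\pi_1}\theta_{\pi_2}+b_{\pi_1}}\le\Lambda_p\norm{\pi_1-\pi_2}_q^\zeta .
\]
Thus $\theta\mapsto\theta_{\pi_\theta}$ maps a closed ball continuously into itself. By Brouwer's theorem it has a fixed point $\theta^*$, and $h(\theta^*)=0$. Now
\[
h(\theta)=A_{\pi_\theta}(\theta-\theta^*)+(A_{\pi_\theta}\theta^*+b_{\pi_\theta})-(A_{\pi_{\theta^*}}\theta^*+b_{\pi_{\theta^*}}),
\]
so Lemma \ref{lem:Ab} yields
\[
(\theta-\theta^*)^\top h(\theta)\le-\mu\norm{\theta-\theta^*}^2+\mu\Lambda_pC^\zeta\norm{\theta-\theta^*}^{1+\zeta}.
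\]
In case (i), where $\zeta=1$, put $\rho=0$. In case (ii), take any $\rho>(\Lambda_pC^\zeta)^{1/(1-\zeta)}$. In both cases there is $c>0$ with
\begin{equation}\label{eq:drift}
(\theta-\theta^*)^\top h(\theta)\le-c\norm{\theta-\theta^*}^2\qquad\text{whenever }\norm{\theta-\theta^*}>\rho .
\end{equation}

\subsubsection{Almost sure behaviour}
As is usual for noise of infinite variance \cite{krasulina}, we use a power of the distance as Lyapunov function. The gradient of $\norm\cdot^{\bar p}$ is H\"older continuous of order $\bar p-1$, so for some $K$,
\[
\norm{x+y}^{\bar p}\le\norm x^{\bar p}+\bar p\norm x^{\bar p-2}x^\top y+K\norm y^{\bar p},
\]
where the middle term is $0$ if $x=0$.

Let $x_t$ be $\theta_t$ minus its projection on the closed ball with centre $\theta^*$ and radius $\rho$. Then $\norm{x_{t+1}}\le\norm{x_t+\alpha_{t+1}H(\theta_t,X_{t+1})}$. The vector $x_t$ is $\theta_t-\theta^*$ times a number in $[0,1]$, and it vanishes inside the ball. So \eqref{eq:drift} gives $x_t^\top h(\theta_t)\le-c\norm{x_t}^2$. Moreover,
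\begin{equation}\label{eq:Hbound}
\norm{H(\theta,X)}\le(1+2\norm\theta)T .
\end{equation}
Hence $V_t=\norm{x_t}^{\bar p}$ satisfies, for some $K'$,
\[
\E[V_{t+1}\mid\cF_t]\le V_t-c\,\alpha_{t+1}V_t+K'\alpha_{t+1}^{\bar p}(1+V_t).
\]
By Theorem \ref{thm:RS}, $V_t$ converges and $\sum_t\alpha_{t+1}V_t<\infty$, so $V_t\to0$ almost surely. This proves (i). For (ii), let $\rho$ decrease to its lower bound along a sequence, and note that $\zeta/(1-\zeta)=(p-1)/(p_q-p)$.\qed

\subsection{A family of MDPs}\label{sec:family}

\subsubsection{A biased walk}
Fix an integer $m\ge2$ and $b\in[-1,1]$. Let $U_0$ be uniform on $\{1,\dots,m\}$, let $a_1,a_2,\dots$ be signs with mean $b$, and let $N$ be geometric on $\{1,2,\dots\}$ with mean $m^2$, all independent. Put $U_j=\min(m,\max(1,U_{j-1}+a_j))$. With $\omega=\arccos(-1)/m$, define
\[
f_m(x)=-\cos\big(\omega(x-\tfrac12)\big),\qquad\psi_m(b)=\E_b[f_m(U_N)].
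\]

\begin{lem}\label{lem:walk}
The function $\psi_m$ is continuous, odd and non-decreasing, and $|\psi_m|\le1$. Moreover $\psi_m'(0)\ge m/5$, and $|\psi_m(b)-\psi_m'(0)b|\le2m^2b^2$ whenever $m|b|\le1/2$.
\end{lem}

\begin{proof}
Conditioning on $N$ writes $\psi_m$ as a uniformly convergent series of polynomials, so it is continuous. It is odd because $f_m(m+1-x)=-f_m(x)$. It is non-decreasing because $f_m$ is increasing and $U_N$ is non-decreasing in each $a_j$.

Given $N$, the likelihood ratio of $(a_1,\dots,a_N)$ relative to $b=0$ is
\[
\prod_{j\le N}(1+ba_j)=1+b\sum_{j\le N}a_j+R,
\]
where $R$ collects the products of two or more signs. Distinct products are orthonormal when $b=0$. Hence, for $m|b|\le1/2$,
\[
\E_0[R^2]=\E\big[(1+b^2)^N-1-Nb^2\big]=\frac{m^2(m^2-1)b^4}{1-(m^2-1)b^2}\le2m^4b^4 .
\]
Since $|f_m|\le1$, this proves the last claim, with $\psi_m'(0)=\E_0[f_m(U_N)\sum_{j\le N}a_j]$. In particular, the derivative can be computed conditionally on $N$.

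Let $\Gamma_b$ be the transition matrix of the walk, and let $\mathbf u$ be the uniform distribution. Then $\mathbf u\Gamma_b=\mathbf u+(b/m)(\delta_m-\delta_1)$, where $\delta_x$ is the unit mass at $x$. Also $\Gamma_0f_m=(\cos\omega)f_m$, because $f_m(0)=f_m(1)$ and $f_m(m+1)=f_m(m)$. Therefore
\[
\frac{d}{db}\Big|_{b=0}\mathbf u\Gamma_b^kf_m=\frac{f_m(m)-f_m(1)}m\sum_{j=0}^{k-1}\cos^j\omega .
\]
Averaging over $k=N$ gives
\[
\psi_m'(0)=\frac{2\cos(\omega/2)}{m\big(1-(1-m^{-2})\cos\omega\big)}\ge\frac{\sqrt2}{m(m^{-2}+\omega^2/2)}\ge\frac{\sqrt2\,m}6\ge\frac m5 .\qedhere
\]
\end{proof}

\subsubsection{The construction}
The parameters are a finite or infinite list of triples $(m_n,c_n,w_n)$, with integers $m_n\ge2$, numbers $c_n\in[0,1]$ and weights $w_n>0$, such that $\sum_nw_n=1$ and $\sum_nw_nm_n^2<\infty$. Put $\nu_n=c_nm_n^{-1/q}$. Let $e_1,e_2$ be the standard basis of $\R^2$, and let
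\[
v_1=(e_1+e_2)/\sqrt2,\qquad v_2=(e_2-e_1)/\sqrt2 .
\]
The actions are $a=\pm1$. The MDP is a disjoint union of blocks $(n,i)$, with $i\in\{1,2\}$. Writing $m=m_n$, block $(n,i)$ has the following $2m+2$ states.
\begin{itemize}
\item \emph{Decision states} $\mathsf D_x$, $1\le x\le m$. The feature vector is $a\nu_ne_i$ and the reward is $0$. Action $a$ leads to $\mathsf B_{x'}$, where $x'=\min(m,\max(1,x+a))$.
\item \emph{Buffer states} $\mathsf B_x$, $1\le x\le m$. The feature vector and the reward are $0$. Under either action, the next state is $\mathsf D_x$ with probability $1-m^{-2}$. Otherwise it is $\mathsf R_Z$, where $Z$ is a random sign with mean $f_m(x)$.
\item \emph{Reward states} $\mathsf R_z$, $z=\pm1$. Under either action, the feature vector is $v_i$ and the reward is $z$. The process stays with probability $1-m^{-2}$ and terminates otherwise.
\end{itemize}
An episode starts in block $(n,i)$ with probability $w_n/2$, at a uniformly chosen decision state. Assumptions \ref{A:bounded} and \ref{A:reach} hold.

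Let $N$ and $L$ be the numbers of steps spent in decision states and in reward states. Given the block, both are geometric with mean $m_n^2$, independently of each other and of the policy. So the law of $T=2N+L$ is the same for all policies, and it has finite mean. Summing the terms in \eqref{eq:alg} gives
\begin{equation}\label{eq:Hexample}
H(\theta,X)=(ZL-v_i^\top\theta)\,v_i-N\nu_n^2\,(e_i^\top\theta)\,e_i .
\end{equation}
Since $v_1,v_2$ are orthonormal, every policy has
\[
A_\pi=-\kappa I,\qquad\kappa=\frac12\Big(1+\sum_nw_nm_n^2\nu_n^2\Big)\ge\frac12 .
\]
The coordinate of \eqref{eq:Hexample} orthogonal to $e_i$ has absolute value $|ZL-v_i^\top\theta|/\sqrt2$. As $L\ge1$,
\begin{equation}\label{eq:Hlower}
\norm{H(\theta,X)}\ge L/2\qquad\text{if }\norm\theta\le1/4 .
\end{equation}

Under \eqref{eq:softmax}, the policy is uniform in buffer and reward states. In a decision state of block $(n,i)$ it chooses $a$ with probability $(1+ab_n(e_i^\top\theta))/2$, where
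\[
b_n(x)=(1-2\eps)\tanh(\beta\nu_nx).
\]
For each $n$, at most $4m_n$ entries of $\pi_\theta$ depend on $\theta$, each with Lipschitz constant at most $\beta\nu_n/2$. Hence
\begin{equation}\label{eq:Lip}
\norm{\pi_\theta-\pi_{\theta'}}_q\le2\beta\,\norm{(c_n)}_q\,\norm{\theta-\theta'} .
\end{equation}
Given the block, $Z$ is independent of $L$ and has mean $\psi_{m_n}(b_n(e_i^\top\theta))$. For $\theta=(x,y)$ we thus obtain
\begin{equation}\label{eq:h}
h(\theta)=-\kappa\theta+\Psi(x)v_1+\Psi(y)v_2,
\end{equation}
where $\Psi=\sum_n\Psi_n$ and $\Psi_n(x)=\frac12w_nm_n^2\psi_{m_n}(b_n(x))$. The series converges uniformly, so $\Psi$ is continuous, odd and non-decreasing. By Lemma \ref{lem:walk} and $3-1/q=2p_q$,
\begin{equation}\label{eq:slope}
k_n:=\Psi_n'(0)\ge\frac{(1-2\eps)\beta}{10}\,w_nc_nm_n^{2p_q}.
\end{equation}

\begin{lem}\label{lem:field}
The only zero of \eqref{eq:h} is $\theta=0$. Suppose that $J$ is a finite set of indices with $\sum_{n\in J}k_n\ge2(\kappa+1)$, and that $100\beta m_n\nu_n\rho\le1$ for all $n\in J$. Then $\theta^\top h(\theta)\ge\norm\theta^2$ for $\norm\theta\le\rho$.
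\end{lem}

\begin{proof}
The equation $h(x,y)=0$ is equivalent to
\[
\sqrt2\,\Psi(x)=\kappa(x+y),\qquad\sqrt2\,\Psi(y)=\kappa(y-x).
\]
Since $\Psi$ is odd, this system is invariant under $(x,y)\mapsto(-y,x)$. If it has a non-zero solution, it therefore has one with $x>0$ and $y\ge0$. The second equation then gives $y\ge x$, so $\Psi(y)\ge\Psi(x)$. But subtracting the equations gives $\Psi(x)-\Psi(y)=\sqrt2\,\kappa x>0$, a contradiction.

For the second claim, let $I_n=\theta^\top(\Psi_n(x)v_1+\Psi_n(y)v_2)$. Each $\Psi_n$ is odd and non-decreasing, so
\[
\sqrt2\,I_n=(x+y)\Psi_n(x)+(y-x)\Psi_n(y)\ge(|x|-|y|)\big(|\Psi_n(x)|-|\Psi_n(y)|\big)\ge0 .
\]
Now let $n\in J$ and $|x|\le\rho$. Put $\bar b=(1-2\eps)\beta\nu_nx$ and $b=b_n(x)$. Then $|b|\le|\bar b|\le1/(100m_n)$. The inequality $|\tanh z-z|\le|z|^3/3$ gives $|b-\bar b|\le|\bar b|/10$. Lemma \ref{lem:walk} gives $|\psi_{m_n}(b)-\psi_{m_n}'(0)b|\le\psi_{m_n}'(0)|b|/10$. Together these show that $|\Psi_n(x)-k_nx|\le k_n|x|/5$.

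Since $\theta^\top(xv_1+yv_2)=\norm\theta^2/\sqrt2$, it follows that for $n\in J$ and $\norm\theta\le\rho$,
\[
I_n\ge\Big(\frac1{\sqrt2}-\frac15\Big)k_n\norm\theta^2\ge\frac{k_n}2\norm\theta^2 .
\]
Hence $\theta^\top h(\theta)=-\kappa\norm\theta^2+\sum_nI_n\ge\norm\theta^2$.
\end{proof}

\subsubsection{From the mean update to the iterates}
The classical theorems on avoiding unstable equilibria \cite{pemantle,BD} assume a smooth mean update and noise of finite variance. Neither holds in Theorem \ref{thm:infinite}. We use the following lemma instead, which is proved in Appendix \ref{app:avoid}. A subscript $\theta$ means that $X$ is generated by $\pi_\theta$.

\begin{lem}\label{lem:avoid}
Let Assumption \ref{A:step} hold. Suppose that $h$ is continuous and vanishes only at $0$, and that $\norm{H(\theta,X)}$ is uniformly integrable as $\theta$ ranges over any bounded set. Suppose that $\theta^\top h(\theta)\ge\norm\theta^2$ on a ball $\norm\theta\le\rho$, with $\rho>0$, and that for some $K$ one of the following holds throughout this ball.
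\begin{enumerate}[(a)]
\item For a fixed $p\in(1,2)$ and all $x\ge1$, $K^{-1}x^{-p}\le\Pr_\theta(\norm{H(\theta,X)}>x)\le Kx^{-p}$.
\item $\norm{H(\theta,X)}\ge1/2$ and $\E_\theta[\norm{H(\theta,X)}^4]\le K$.
\end{enumerate}
Then, for every $\theta_0$, almost surely $(\theta_t)$ has no limit. In case (b), almost surely $\norm{\theta_t}>\rho$ infinitely often.
\end{lem}

In our family, uniform integrability follows from \eqref{eq:Hbound}, since $T$ has a fixed law with finite mean.

\subsection{Proofs of Theorems \ref{thm:finite} and \ref{thm:infinite}}\label{sec:prooflower}

\subsubsection{The finite MDP}
Let $m$ be the smallest positive integer with $(1-2\eps)Cm^{2(p_q-p)}\ge80$. Since $2(p_q-p)\le1$, we have $m\ge80$ and
\begin{equation}\label{eq:m}
80\le(1-2\eps)\,C\,m^{2(p_q-p)}\le160 .
\end{equation}
Take $\beta=C/2$ and the two triples
\[
(m_1,c_1,w_1)=(2,\,0,\,1-m^{-2p}),\qquad(m_2,c_2,w_2)=(m,\,1,\,m^{-2p}).
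\]
Given $n$, the second moment of $T=2N+L$ is at most $18m_n^4$. Hence $M_k\le18(4^k+m^{2(k-p)})$ for $1\le k\le2$. Together with \eqref{eq:m} and $\mu=\kappa\in[1/2,1]$, this proves part (i). Part (ii) follows from \eqref{eq:Lip} and Lemma \ref{lem:field}.

By \eqref{eq:slope} and \eqref{eq:m}, $k_2\ge4\ge2(\kappa+1)$. Also $m\nu_2=m^{2(p_q-1)}$. So Lemma \ref{lem:field} applies with $J=\{2\}$ and
\[
\rho=\frac1{50\,C\,m^{2(p_q-1)}}=\frac{m^{-2(p-1)}}{50\,C\,m^{2(p_q-p)}} .
\]
By \eqref{eq:m},
\[
\frac{1-2\eps}{8000}\Big(\frac{(1-2\eps)C}{160}\Big)^{(p-1)/(p_q-p)}\le\rho\le\frac14 .
\]
All moments of $T$ are finite, so \eqref{eq:Hbound} and \eqref{eq:Hlower} give condition (b) of Lemma \ref{lem:avoid}. This proves part (iii).\qed

\begin{rem}
In \cite[Assumption~4.6]{palmborg} it is also required that every state is a possible starting state, or that termination is possible after every action. The example can be given the first property. Within a block, start at a uniform decision, buffer or reward state, with probability $1/3$ each. With probability $(2-m_n^{-2})/3\ge1/2$ the episode then runs as before, possibly after one extra step with zero feature vector. Otherwise $N=0$ and $Z$ is a fair sign. Thus $\Psi_n$ and the $n$th summand in $\kappa$ are multiplied by this probability, while \eqref{eq:Hexample} and the law of $L$ are unchanged. The proof goes through with the constants in \eqref{eq:m} doubled.
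\end{rem}

\subsubsection{The countable MDP}
Write $p=p_q$. For $n\ge1$ take
\[
m_n=2^n,\qquad c_n=1/n,\qquad w_n=(4^p-1)4^{-pn}.
\]
Then $\sum_nw_n=1$, and $\sum_nw_nm_n^2<\infty$ since $p>1$. As $q>1$, the norm $\norm{(c_n)}_q$ is finite, and \eqref{eq:Lip} gives the Lipschitz bound.

Next we estimate the tail of $L$. For $x\ge1$, choose $n$ with $4^{n-1}\le x<4^n$. Then
\[
\Pr(L>x)\ge w_n(1-4^{-n})^{4^n}\ge w_n/4,
\]
which is at least a constant times $x^{-p}$. In the other direction, $\E[L^2\mid n]\le2\cdot16^n$ and $p<2$, so
\[
\Pr(L>x)\le\sum_{n:\,4^n>x}w_n+\frac2{x^2}\sum_{n:\,4^n\le x}16^nw_n=O(x^{-p}).
\]
Since $N$ has the same law as $L$, the tail of $T=2N+L$ is also of exact order $x^{-p}$. By \eqref{eq:Hbound} and \eqref{eq:Hlower}, condition (a) of Lemma \ref{lem:avoid} holds for $\norm\theta\le1/4$.

Finally, \eqref{eq:slope} gives $k_n\ge(1-2\eps)\beta(4^p-1)/(10n)$. Thus $\sum_nk_n=\infty$ for every $\beta>0$. Lemma \ref{lem:field} therefore applies with some finite $J$ and some $\rho\in(0,1/4]$, and Lemma \ref{lem:avoid} completes the proof of Theorem \ref{thm:infinite}.\qed

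\section{Discussion}\label{sec:disc}
The convergence theorem of \cite{palmborg} needs neither a finite state set nor a horizon of finite variance. With suitable step sizes, a bounded moment of order $5/4$ suffices, and the worst-case threshold $C_0$ is inversely proportional to that moment. In particular, a short expected horizon and a well-conditioned matrix $A_\pi$ give no positive lower bound on $C_0$. The examples have both, and their instability comes entirely from rare long episodes.

The results are sharp in the horizon and in $C$. We do not claim that the dependence of $\Lambda_p$ on $\eps$, $\mu$ or $|\cA|$ is optimal. When the horizon has infinite variance, Theorem \ref{thm:upper} also asks more of the step sizes than Assumption \ref{A:step}, whereas the examples cover all step sizes satisfying that assumption. By Theorem \ref{thm:upper}(ii), the oscillations in the examples must shrink as $C\to0$ under those stricter step sizes, and Theorem \ref{thm:finite} shows that the rate given there cannot be improved.

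All our results concern updates made once per episode. If the weights are updated after every step, the policy changes during the long episodes that cause the instability. Whether the critical moment is the same for that version remains open.

\appendix

\section{Proof of Lemma \ref{lem:avoid}}\label{app:avoid}
Write $H_{t+1}=H(\theta_t,X_{t+1})$. In case (b), set $p=2$.

\subsection{No limit other than zero}
The set $\R^d\setminus\{0\}$ is covered by countably many bounded open balls $B$, each with a unit vector $e$ and a number $c>0$ such that $e^\top h\ge2c$ on $B$. Fix one of them, and let
\[
Y_{t+1}=\alpha_{t+1}\,e^\top H_{t+1}\,\ind\{\theta_t\in B,\ \alpha_{t+1}\norm{H_{t+1}}\le1\}.
\]
By uniform integrability, there is $t_0$ such that $\E[Y_{t+1}\mid\cF_t]\ge c\,\alpha_{t+1}\ind\{\theta_t\in B\}$ for $t\ge t_0$. Let $\sigma_k$ be the first $t>t_0$ with $|\sum_{j=t_0+1}^tY_j|>k$. Since $|Y_j|\le1$, optional stopping gives
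\[
c\,\E\bigg[\sum_{t_0\le t<\sigma_k}\alpha_{t+1}\ind\{\theta_t\in B\}\bigg]\le k+1 .
\]
If $\theta_t$ converges to a point of $B$, then $Y_{t+1}=e^\top(\theta_{t+1}-\theta_t)$ for all large $t$. So $\sigma_k=\infty$ for some $k$, and the sum in the last display is infinite. This event therefore has probability zero.

\subsection{No convergence to zero}
Suppose first that $\sum_t\alpha_t^p=\infty$, which can happen only in case (a). On $\{\theta_t\to0\}$ we then have $\sum_t\Pr(\alpha_{t+1}\norm{H_{t+1}}>1\mid\cF_t)=\infty$. By L\'evy's extension of the Borel--Cantelli lemma, infinitely many increments exceed $1$ almost surely on this event. So the event has probability zero.

From now on assume that $s_n=(\sum_{t>n}\alpha_t^p)^{1/p}$ is finite. We adapt the two-stage argument of Pemantle \cite{pemantle}: the noise moves the iterate to a distance of order $s_n$, and from there it has a fair chance of never approaching zero. Define
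\[
\xi_{t+1}=\ind\{0<\norm{\theta_t}\le\rho\}\frac{\theta_t^\top H_{t+1}}{\norm{\theta_t}},\qquad
W_t=\sum_{j\le t}\alpha_j\big(\xi_j-\E[\xi_j\mid\cF_{j-1}]\big).
\]
Convexity of the norm and $\theta^\top h(\theta)\ge\norm\theta^2$ give
\begin{equation}\label{eq:radial}
\norm{\theta_{t+1}}\ge(1+\alpha_{t+1})\norm{\theta_t}+W_{t+1}-W_t\qquad\text{if }\norm{\theta_t}\le\rho .
\end{equation}

There is a constant $K'$ such that, for every $\delta\ge s_n$ and every stopping time $\sigma\ge n$,
\begin{equation}\label{eq:maximal}
\Pr\Big(\sup_{t\ge\sigma}|W_t-W_\sigma|\ge\delta\ \Big|\ \cF_\sigma\Big)\le K'(s_n/\delta)^p\qquad\text{on }\{\sigma<\infty\}.
\end{equation}
In case (b) this is Doob's inequality. In case (a), split $\xi_j$ according to whether $|\xi_j|\le\delta/\alpha_j$, and centre each part. By the upper tail bound, the small part has conditional second moment $O((\delta/\alpha_j)^{2-p})$, and the large part has conditional absolute mean $O((\delta/\alpha_j)^{1-p})$. Apply Doob's inequality to the sum of the small parts, and Markov's inequality to the sum of the absolute values of the large parts. Each gives a bound $O(\sum_{j>n}\alpha_j^p/\delta^p)$, which proves \eqref{eq:maximal}.

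Fix $k\ge1$ with $K'k^{-p}\le1/2$. Let $n$ be so large that $\delta:=ks_n\le\rho$. Define
\[
\sigma=\inf\{t\ge n:\norm{\theta_t}\ge\delta\},\qquad
E_n=\{\theta_t\to0\text{ and }\norm{\theta_t}\le\rho\text{ for all }t\ge n\},
\]
and let $G=E_n\cap\{\sigma=\infty\}$ and $z=\Pr(G\mid\cF_n)$. On $E_n\cap\{\sigma<\infty\}$, \eqref{eq:radial} gives $\norm{\theta_t}\ge\delta+W_t-W_\sigma$ for $t\ge\sigma$. Since $\theta_t\to0$ there, $\sup_{t\ge\sigma}|W_t-W_\sigma|\ge\delta$. By \eqref{eq:maximal},
\begin{equation}\label{eq:En}
\Pr(E_n\mid\cF_n)\le z+\tfrac12\Pr(\sigma<\infty\mid\cF_n)\le\tfrac12(1+z).
\end{equation}
We next bound $z$ away from $1$, uniformly in $n$.

In case (a), the event $\{\sigma=\infty\}$ requires $\alpha_j\norm{H_j}\le2\delta$ for all $j>n$. The lower tail bound applies until time $\sigma$, so
\[
z\le\prod_{j>n}\Big(1-K^{-1}\Big(\frac{\alpha_j}{2\delta}\Big)^p\Big)\le\exp\big(-K^{-1}(2k)^{-p}\big).
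\]

In case (b), $z=0$ if $\sigma=n$, so suppose that $\sigma>n$. On $\{\sigma\ge j\}$ we have $\E[\norm{\theta_j}^2-\norm{\theta_{j-1}}^2\mid\cF_{j-1}]\ge\alpha_j^2/4$. Hence
\[
\liminf_{t\to\infty}\E[\norm{\theta_{t\wedge\sigma}}^2\mid\cF_n]\ge zs_n^2/4 .
\]
The variable $\Theta=\sup_{t\ge n}\norm{\theta_{t\wedge\sigma}}$ is at most $\delta+\sup_{n<j\le\sigma}\alpha_j\norm{H_j}$, so $\E[\Theta^4\mid\cF_n]\le8(k^4+K)s_n^4$. On $G$ we have $\theta_{t\wedge\sigma}\to0$. Dominated convergence and the Cauchy--Schwarz inequality give
\[
zs_n^2/4\le\E[\Theta^2\ind_{G^c}\mid\cF_n]\le\sqrt{8(k^4+K)}\;s_n^2\sqrt{1-z}.
\]
This again bounds $z$ away from $1$.

By \eqref{eq:En}, there is $c>0$ with $\Pr(E_n\mid\cF_n)\le1-c$ for all large $n$. The events $E_n$ increase, so for fixed $j$ also $\Pr(E_j\mid\cF_n)\le1-c$ for all large $n$. By L\'evy's zero--one law, $\Pr(E_j\mid\cF_n)\to\ind_{E_j}$ almost surely, and hence $\Pr(E_j)=0$. The union of the $E_j$ is $\{\theta_t\to0\}$, which thus has probability zero.

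\subsection{Leaving the ball}
In case (b), the martingale $(W_t)$ is bounded in $L^2$ and converges almost surely. Suppose that $\norm{\theta_t}\le\rho$ for all large $t$. By \eqref{eq:radial}, the bounded sequence $\norm{\theta_t}-W_t$ eventually has increments at least $\alpha_{t+1}\norm{\theta_t}$. So $\norm{\theta_t}$ converges and $\sum_t\alpha_{t+1}\norm{\theta_t}<\infty$. This forces $\theta_t\to0$, which has probability zero.\qed

\end{document}
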